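# Assortment Optimization Over Time under Monotone Choice: Given Optimal Capacitated Assortments, the Approximation Threshold Is 1/(2 ln 2)

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we settle the approximability of assortment optimization over time for monotone choice models whose capacitated assortment problem is solvable in polynomial time. Davis, Topaloglu and Williamson gave a 1/2-approximation algorithm in this setting, and later work on product framing gives $6/\pi^2\approx0.608$. We obtain the factor $1/(2\ln2)\approx0.721$ and prove that every larger constant is NP-hard to achieve. The hardness holds with unit revenues, for monotone choice models whose capacitated problem is solvable in polynomial time for every nonnegative revenue vector. If the capacitated problem has only an $\alpha$-approximation algorithm for the given revenues, we obtain the factor $\alpha/(2\ln2)$. We show that this too is best possible unless P = NP, even for ranking-based choice models, when revenues are unrestricted. Finally, we show that $6/\pi^2$ is NP-hard to improve for product framing under monotone choice models and "new better than used in expectation" page distributions.

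## 1 Introduction

A firm that launches products one at a time, and never withdraws them, has to weigh early revenue against late revenue. A small assortment is completed quickly. A large one may earn more once it is in place, and the products of the small one may damage it. Davis, Topaloglu and Williamson [6] formalized this as *assortment optimization over time*. Their main theorem concerns monotone choice models, in which offering more products never raises the purchase probability of a product already on offer. It turns an exact algorithm for the static problem with a cardinality constraint into a 1/2-approximation algorithm for the problem over time. We determine the best factor that such a theorem can have.

The static problem is well understood for several choice models. Under the multinomial logit model, Talluri and van Ryzin [12] solve it without constraints, and Rusmevichientong et al. [11] solve it with a cardinality constraint. For nested assortments, Aouad and Segev [2] give an approximation scheme for a related display problem, also under the multinomial logit model. Bernstein et al. [4] study nested solutions that must be good at every cardinality at once, and Bienkowski et al. [5] obtain a competitive ratio of 1.373 in that framework for submodular objectives, given optimal solutions of every size. The last two papers require a monotone objective, and expected revenue need not be monotone.

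The work closest to ours is that of Gallego et al. [9] on product framing, where products are placed on pages and each customer views a random number of pages. Given an algorithm for the capacitated problem under a monotone choice model, they obtain the factor $6/\pi^2$ when the number of pages viewed is new better than used in expectation (NBUE). Assortment optimization over time is the case of one product per page and a uniform distribution, and $6/\pi^2$ is the best constant we know to have been stated that covers it in this generality. The problem is known to be NP-hard [6], but we know of no earlier result that rules out an approximation scheme when the capacitated problem is tractable.

We show that the right factor is $1/(2\ln2)$. For the guarantee, we follow the scheme of Gallego et al., which selects one capacity and builds up to a single assortment, and we carry out its analysis exactly for the uniform distribution. Our main contribution is that no polynomial-time algorithm achieves a larger constant unless P = NP. This requires instances in which the best assortment of each size is easy to find, but it is NP-hard to tell whether nearly optimal assortments can be nested. We give two constructions. In the first, all revenues equal 1, and the capacitated problem remains tractable under any other nonnegative revenues. In the second, customers maximize utility, revenues are widely spread, and the capacitated problem is tractable for the given revenues. The second construction also settles the case of an approximate capacitated algorithm, and the first shows that the constant of Gallego et al. is optimal for product framing.

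We define the problem in §2. We prove the guarantee in §3 and the matching hardness results in §4.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. There is a set $I$ of $n$ items, and item $j$ has revenue $r_j\ge0$. A customer who is offered $S\subseteq I$ buys $j$ with probability $P_j(S)$, where $P_j(S)=0$ for $j\notin S$ and $\sum_{j\in S}P_j(S)\le1$. We assume that these probabilities can be computed in polynomial time. The expected revenue of $S$ is $R(S)=\sum_{j\in S}r_jP_j(S)$. As in [6], the choice model is *monotone* if
$$P_j(S)\ge P_j(S')\qquad\text{whenever } j\in S\subseteq S'.$$

A *ranking-based* model is an explicit collection of customer types, each with a probability and an ordered list of items. A customer buys the first offered item on her list, and buys nothing if there is none. These are utility maximization models, and they are monotone.

The *capacitated problem* asks for a set attaining $\mathrm{OPT}_c=\max\{R(S):|S|\le c\}$. An $\alpha$-approximation algorithm for it, where $0<\alpha\le1$, runs in polynomial time and returns a set of size at most $c$ and revenue at least $\alpha\,\mathrm{OPT}_c$.

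Given a horizon $T$, a *schedule* is a chain $S_1\subseteq\dots\subseteq S_T$ with $|S_t|\le t$, and its value is $\sum_{t=1}^TR(S_t)$. *Assortment optimization over time* asks for a schedule of maximum value, which we denote by OPT. One may also insist that at most one item be added in each period. Our results hold for both versions, because the schedules we construct obey the stricter rule and our upper bounds apply to all schedules.

The same quantities govern the algorithm and the reductions. For $t,k\in[T]$, let
$$f_k=\frac{2}{2T+1-k},\qquad a_k=\frac{f_k}{k},\qquad \varphi(t,k)=a_k\min\{t,k\},\qquad \Lambda_T=\sum_{k=1}^Tf_k .$$
Thus $\varphi(t,k)$ is the revenue in period $t$ when we introduce, one at a time, $k$ items that earn $a_k$ each.

**Observation 2.1** *The following hold.*

1. *$\sum_{t=1}^T\varphi(t,k)=1$ for every $k\in[T]$.*
2. *The sequence $f_k$ is strictly increasing, with $f_k<2/T$, and the sequence $a_k$ is strictly decreasing.*
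3. *For fixed $t$, the function $\varphi(t,\cdot)$ is strictly increasing on $\{1,\dots,t\}$ and strictly decreasing on $\{t,\dots,T\}$. Its maximum is $\varphi(t,t)=f_t$.*
4. *$2\ln2-1/T\le\Lambda_T<2\ln2$.*

**Proof:** We have $\sum_t\min\{t,k\}=k(2T+1-k)/2=1/a_k$, and the left side is strictly increasing in $k$. This gives the first claim and the assertion about $a_k$; the assertions about $f_k$ are immediate. The third claim follows because $\varphi(t,k)$ equals $f_k$ for $k\le t$ and $ta_k$ for $k\ge t$. Finally, $\Lambda_T=2\sum_{s=T+1}^{2T}1/s$, and comparison with integrals gives
$$2\ln2>\Lambda_T\ge2\ln\frac{2T+1}{T+1}=2\ln 2-2\ln\Big(1+\frac1{2T+1}\Big)\ge2\ln2-\frac1T.\qquad∎$$

## 3 Algorithm

The algorithm of [6] builds up to the capacitated solution with the largest revenue. Here we also account for the time that it takes to build each solution.

For each $k\le\min\{n,T\}$, use the $\alpha$-approximation algorithm to find a set $A_k$ with $|A_k|\le k$ and $R(A_k)\ge\alpha\,\mathrm{OPT}_k$. Let $\tau$ be a value of $k$ that maximizes
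$$\frac{R(A_k)}{f_k}=\Big(T-\frac{k-1}{2}\Big)R(A_k).$$
Introduce the items of $A_\tau$ one per period, in nonincreasing order of $r_jP_j(A_\tau)$, and add nothing afterwards.

The analysis uses the following form of Lemma 3.2 of [6].

**Lemma 3.1** *Suppose the choice model is monotone and $|A|\le k$. Let $A^t$ consist of the first $\min\{t,|A|\}$ items of $A$ in nonincreasing order of $r_jP_j(A)$. Then*
$$R(A^t)\ge\frac{\min\{t,k\}}{k}\,R(A).$$

**Proof:** If $t\ge|A|$, then $A^t=A$. Otherwise, monotonicity and the choice of order give
$$R(A^t)\ge\sum_{j\in A^t}r_jP_j(A)\ge\frac{t}{|A|}R(A)\ge\frac tkR(A).\qquad∎$$

**Theorem 3.2** *Suppose the choice model is monotone and the capacitated problem has an $\alpha$-approximation algorithm for the given revenues. Then the algorithm above runs in polynomial time and returns a schedule of value at least*
$$\frac{\alpha}{\Lambda_T}\sum_{t=1}^T\mathrm{OPT}_t\ \ge\ \frac{\alpha}{2\ln2}\,\mathrm{OPT}.$$

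**Proof:** The algorithm makes at most $n$ calls to the capacitated algorithm and sorts one set. Let ALG be the value of its schedule. By Lemma 3.1 and Observation 2.1,
$$\mathrm{ALG}\ge\frac{R(A_\tau)}{f_\tau}\sum_{t=1}^T\varphi(t,\tau)=\frac{R(A_\tau)}{f_\tau}.$$
The choice of $\tau$ therefore gives $\alpha\,\mathrm{OPT}_t\le R(A_t)\le f_t\,\mathrm{ALG}$ for $t\le\min\{n,T\}$. The inequality $\alpha\,\mathrm{OPT}_t\le f_t\,\mathrm{ALG}$ extends to $n<t\le T$, since then $\mathrm{OPT}_t=\mathrm{OPT}_n$ and $f_t>f_n$. Summing over $t$,
$$\alpha\,\mathrm{OPT}\le\alpha\sum_{t=1}^T\mathrm{OPT}_t\le\Lambda_T\,\mathrm{ALG}\le(2\ln2)\,\mathrm{ALG}.\qquad∎$$

## 4 Hardness

We first show that Theorem 3.2 is best possible for $\alpha=1$, even if the capacitated problem can be solved for all nonnegative revenue vectors. We then treat ranking-based models and general $\alpha$, and we end with product framing.

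Our first reduction is from *label cover*. An instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\lambda:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. By the PCP theorem [3] and parallel repetition [10], for every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish *yes instances*, where some labeling satisfies every edge, from *no instances*, where every labeling satisfies at most $\delta|E|$ edges.

We build $K$ families of sets so that optimizing over any one family is easy, while finding a large overlap between two families is hard. The construction adapts the idea of Feige's multi-prover system [7], in which either all provers can agree or no two can agree often.

Fix constants $K\ge2$ and $\delta>0$. Let $X=E^K$, $M=|X|$ and $T=KM$. The set of items is
$$I=X\times\Sigma^K\times[K],$$
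which has polynomial size. Consider $x=(e_1,\dots,e_K)\in X$, where $e_l=(u_l,v_l)$. For $i\in[K]$ and $b\in\Sigma^K$, define
$$
\begin{aligned}
q_i(x)&=(u_1,\dots,u_{i-1},\,v_i,\,u_{i+1},\dots,u_K),\\
\sigma_i(x,b)&=\big(\pi_{e_1}(b_1),\dots,\pi_{e_{i-1}}(b_{i-1}),\,b_i,\,\pi_{e_{i+1}}(b_{i+1}),\dots,\pi_{e_K}(b_K)\big).
\end{aligned}
$$
We call $q_i(x)$ the *$i$-key* of $x$, and also of every item whose first component is $x$. Each function $h$ from $i$-keys to $\Sigma^K$ defines a set
$$D_i(h)=\big\{\big(x,\ \sigma_i(x,h(q_i(x))),\ p\big):x\in X,\ p\in[i]\big\}$$
of exactly $iM$ items. Let $\mathcal F_i$ be the family of all subsets of sets of the form $D_i(h)$.

**Lemma 4.1** *In a yes instance, there are sets $D_1\subseteq\dots\subseteq D_K$ with $D_i\in\mathcal F_i$ and $|D_i|=iM$. In a no instance, every set in $\mathcal F_i\cap\mathcal F_{i'}$ with $i\ne i'$ has at most $\delta T$ items.*

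**Proof:** Suppose $\lambda$ satisfies every edge, and let $h_i$ apply $\lambda$ to each coordinate of an $i$-key. Then $\sigma_i(x,h_i(q_i(x)))=(\lambda(v_1),\dots,\lambda(v_K))$, which does not depend on $i$. Hence the sets $D_i(h_i)$ are nested.

Now take a no instance and sets $D_i(h)$ and $D_{i'}(h')$ with $i\ne i'$. Fix all coordinates of $x$ other than $e_i=(u_i,v_i)$. Then $q_i(x)$ depends only on $v_i$, and $q_{i'}(x)$ depends only on $u_i$. We can therefore define a labeling by giving $v_i$ the $i$th coordinate of $h(q_i(x))$ and giving $u_i$ the $i$th coordinate of $h'(q_{i'}(x))$.

If the two sets share an item with first component $x$, then
$$\sigma_i(x,h(q_i(x)))=\sigma_{i'}(x,h'(q_{i'}(x))).$$
The $i$th coordinate of this equation says that the labeling satisfies $e_i$, which happens for at most $\delta|E|$ choices of $e_i$. Summing over the fixed coordinates, at most $\delta M$ elements $x$ give rise to shared items, and each gives rise to at most $K$. ∎

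We define the choice model as follows. For $j\in S$, let
$$P_j(S)=\max\{a_{iM}: i\in[K],\ S\in\mathcal F_i\},\tag{1}$$
where the maximum of the empty set is 0. The model is represented by the label cover instance.

**Lemma 4.2** *Equation (1) defines a monotone choice model whose probabilities can be computed in polynomial time. Its capacitated problem can be solved exactly in polynomial time for every capacity and every nonnegative rational revenue vector.*

**Proof:** Each $\mathcal F_i$ is closed under taking subsets, which gives monotonicity. If $S\in\mathcal F_i$, then $|S|a_{iM}\le f_{iM}\le1$, so the probabilities sum to at most 1.

For an $i$-key $q$ and $b\in\Sigma^K$, let
$$J_i(q,b)=\{(x,\sigma_i(x,b),p):q_i(x)=q,\ p\in[i]\}.$$
A set $S$ belongs to $\mathcal F_i$ exactly when, for every $i$-key $q$, the items of $S$ with that key lie in $J_i(q,b)$ for some $b$. This can be tested by enumeration, so (1) can be evaluated in polynomial time.

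Given revenues $r\ge0$ and a capacity $c$, which we may assume is at most $n$, we have
$$\mathrm{OPT}_c=\max_{i\in[K]}\ a_{iM}\cdot\max\Big\{\sum_{j\in S}r_j:S\in\mathcal F_i,\ |S|\le c\Big\}.$$
Fix $i$. Let $y_q(s)$ be the largest total revenue of at most $s$ items taken from a single set $J_i(q,b)$. We find it by trying every $b$ and sorting. The inner maximum is the largest value of $\sum_qy_q(s_q)$ over nonnegative integers $s_q$ with $\sum_qs_q\le c$. A dynamic program over the keys, whose state is the capacity used so far, finds this value and a set attaining it. The set found for the best $i$ is optimal. ∎

**Theorem 4.3** *For every $\epsilon>0$, it is NP-hard to approximate assortment optimization over time within a factor of $1/(2\ln2)+\epsilon$. This holds with all revenues equal to 1, for a class of monotone choice models whose capacitated problem is solvable exactly in polynomial time for every nonnegative rational revenue vector.*

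**Proof:** Use model (1) with unit revenues, horizon $T=KM$ and $\delta=1/K^2$.

In a yes instance, take the sets of Lemma 4.1. Introduce the items of $D_1$, then those of $D_2\setminus D_1$, and so on, one per period. With $i=\lceil t/M\rceil$, we have $S_t\in\mathcal F_i$ and $t\le iM<t+M$. Hence
$$R(S_t)\ge\frac{t}{iM}f_{iM}\ge\frac{t}{t+M}f_t\ge f_t-\frac{2}{K(t+M)},$$
where the last step uses $f_t<2/T$. Since $\sum_{t=1}^T1/(t+M)\le\ln(K+1)$ and $T\ge K$, Observation 2.1 gives
$$\mathrm{OPT}\ge2\ln2-\frac{1+2\ln(K+1)}{K}.\tag{2}$$

In a no instance, consider any schedule. A period with $|S_t|\le\delta T$ earns at most $\delta Ta_M\le2\delta/M$, so all such periods together earn at most $2\delta K=2/K$. Call a period *large* if $|S_t|>\delta T$ and $R(S_t)>0$. The set offered in a large period belongs to some family. If $s\le t$ are large, with $S_s\in\mathcal F_i$ and $S_t\in\mathcal F_{i'}$, then $S_s\in\mathcal F_i\cap\mathcal F_{i'}$, and Lemma 4.1 forces $i=i'$. Thus the sets of all large periods belong to one family $\mathcal F_i$ and to no other. A large period $t$ then earns $a_{iM}|S_t|\le\varphi(t,iM)$, and these bounds sum to at most 1. Therefore
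$$\mathrm{OPT}\le1+\frac2K.\tag{3}$$

For a sufficiently large constant $K$, the bound in (3) is less than $1/(2\ln2)+\epsilon$ times the bound in (2). Evaluating the schedule returned by an algorithm with that guarantee would then distinguish yes instances from no instances. ∎

In model (1), an additional item can drive every customer away, which cannot happen when customers maximize utility. We next show that the threshold is the same for ranking-based models. We use geometrically increasing revenues so that a cheap item can cancel the revenue of an expensive one. Aouad et al. [1] used this device to reduce independent set to the static problem.

Number the items $1,\dots,n$. A *request* is a triple $(j,B,z)$ consisting of an item $j$, a set of *blockers* $B\subseteq[j-1]$, and a rational weight $z>0$. A set $S$ *serves* the request if $j\in S$ and $B\cap S=\emptyset$. Given a collection of requests, let $W(S)$ be the total weight of those that $S$ serves.

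**Lemma 4.4** *Given a collection of requests and a rational $\xi>0$, we can construct in polynomial time revenues and a ranking-based model such that $W(S)\le R(S)\le W(S)+\xi$ for all $S$. Each nonempty list in the model is the set $B\cup\{j\}$ of some request, in increasing order.*

**Proof:** Let $Z$ be the total weight, let $N=\lceil\max\{2,Z,Z/\xi\}\rceil$, and set $r_j=N^j$. For each request $(j,B,z)$, create a customer type with the stated list and probability $z/N^j$. These probabilities sum to at most $Z/N\le1$, and the remaining probability goes to the empty list. If $S$ serves the request, this type contributes exactly $z$ to $R(S)$. Otherwise it buys nothing, or buys an item of revenue at most $N^{j-1}$, and so contributes at most $z/N$. Contributions of the second kind total at most $Z/N\le\xi$. ∎

We reduce from independent set. For every constant $\delta>0$, given a graph $G=(V,E)$ and a positive integer $T\le|V|$, it is NP-hard to distinguish *yes instances*, which have an independent set of size $T$, from *no instances*, in which every independent set has size at most $\delta T$ [3, 8].

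Fix rationals $\alpha\in(0,1]$ and $\eta\in(0,1)$, and let $\delta=\eta^2$. By taking disjoint copies of $G$ and scaling $T$, we may assume that $T\ge1/\eta$. The horizon is $T$. Let
$$m=\lceil\eta T\rceil,\qquad\beta=\frac{1-\eta}{\alpha},\qquad a_{T+1}=0.$$

There are two kinds of items. The *decoys* form disjoint groups $C_1,\dots,C_T$ with $|C_k|=k$; they will solve the capacitated problem. The *graph items* are the pairs $(i,v)\in[T]\times V$, and we call $i$ the *layer* of $(i,v)$. Distinct graph items $(i,v)$ and $(i',v')$ *conflict* if $i=i'$, or $v=v'$, or $v$ and $v'$ are adjacent. We number the decoys first, in the order $C_1,\dots,C_T$, and then the graph items, in nonincreasing order of layer. The requests are as follows.

- Each item of $C_k$ has one request of weight $a_k$, with blockers $C_1\cup\dots\cup C_{k-1}$.
- Each graph item $(i,v)$ has one request for every $\ell$ with $\max\{i,m\}\le\ell\le T$. Its weight is $\beta(a_\ell-a_{\ell+1})$. Its blockers are all decoys, all graph items of layer greater than $\ell$, and all earlier graph items that conflict with $(i,v)$.

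Every blocker precedes the requested item, as required. Let $Q$ be the product of the denominators of the numbers $a_k$, $\alpha a_k$ and $\alpha\beta a_k$ for $k\in[T]$; it has polynomially many bits. We obtain our instance by applying Lemma 4.4 with $\xi=\min\{1/Q,\eta/T\}$.

We can compute $W$ explicitly. Suppose that $S$ contains a decoy, and let $k$ be the least index with $S\cap C_k\ne\emptyset$. Only the requests of items in $S\cap C_k$ are served, so
$$W(S)=a_k\,|S\cap C_k|.\tag{4}$$
Suppose instead that $S$ contains no decoy. Let $L$ be the maximum of $m$ and the layers of the items of $S$, and let $s$ be the number of items of $S$ that conflict with no earlier item of $S$. The served requests are the requests of these $s$ items with $\ell\ge L$, and their weights telescope to
$$W(S)=\beta\,s\,a_L.\tag{5}$$
No two of these $s$ items conflict. They therefore have distinct layers, so $s\le L$, and their vertices form an independent set of size $s$.

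**Lemma 4.5** *For every capacity $c\ge1$, the set $C_d$ with $d=\min\{c,T\}$ satisfies $R(C_d)\ge\alpha\,\mathrm{OPT}_c$.*

**Proof:** Let $|S|\le c$. We must show that $\alpha R(S)\le R(C_d)$. Any list containing a graph item begins with all the decoys, so if $S$ contains a decoy, deleting its graph items does not change $R(S)$. We may thus assume that $S$ has items of only one kind, and also that $S\ne C_d$. We claim that $\alpha W(S)<f_d$.

If $S$ contains no decoy, then $s\le\min\{d,L\}$ in (5), so $\alpha W(S)\le(1-\eta)\varphi(d,L)<f_d$. Otherwise, let $k$ be as in (4). If $k\ne d$, then $W(S)\le\varphi(d,k)<f_d$ by Observation 2.1. If $k=d$, then $S$ omits an item of $C_d$. Indeed, $S\supseteq C_d$ would imply $S=C_d$, either because $d=c$ or because $d=T$ and there are no later decoys. Hence $W(S)<da_d=f_d$, which proves the claim.

Both $\alpha W(S)$ and $f_d=da_d$ are integer multiples of $1/Q$. Therefore
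$$\alpha R(S)\le\alpha W(S)+\frac1Q\le f_d=W(C_d)\le R(C_d).\qquad∎$$

Once a decoy is offered, a schedule can still move to a group of smaller index. The next lemma shows that such moves gain nothing over using a single group.

**Lemma 4.6** *In any schedule, the sum of $W(S_t)$ over the periods in which $S_t$ contains a decoy is at most 1.*

**Proof:** Let $H$ be the set of these periods, and assume that it is nonempty. For $t\in H$, let $k_t$ be the least index of a group that meets $S_t$. Since the sets are nested, $k_t$ is nonincreasing in $t$. By (4), $W(S_t)\le\varphi(t,k_t)$.

Let $\kappa=\max_{t\in H}\min\{t,k_t\}$. For any $t,t'\in H$, we have $t'\le t$ or $k_{t'}\le k_t$, and in both cases $\min\{t',k_{t'}\}\le\max\{t,k_t\}$. It follows that
$$\min\{t,k_t\}\le\kappa\le\max\{t,k_t\}\qquad\text{for all }t\in H.$$
Thus $\kappa$ lies between $k_t$ and the maximizer $t$ of $\varphi(t,\cdot)$, and Observation 2.1 gives $\varphi(t,k_t)\le\varphi(t,\kappa)$. Hence $\sum_{t\in H}W(S_t)\le\sum_{t=1}^T\varphi(t,\kappa)=1$. ∎

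**Theorem 4.7** *For every rational $\alpha\in(0,1]$ and every $\epsilon>0$, it is NP-hard to approximate assortment optimization over time within a factor of $\alpha/(2\ln2)+\epsilon$. This holds on a class of ranking-based instances, with revenues encoded in binary, whose capacitated problem has an $\alpha$-approximation algorithm for the given revenues. For $\alpha=1$, that algorithm is exact.*

**Proof:** Lemma 4.5 provides the capacitated algorithm.

In a yes instance, let $\{v_1,\dots,v_T\}$ be an independent set, and let $S_t=\{(i,v_i):i\le t\}$. No two of these items conflict, so (5) gives $W(S_t)=\beta f_t$ for $t\ge m$. Using $m-1<\eta T$ and $1/T\le\eta$, we get
$$\mathrm{OPT}\ge\beta\Big(\Lambda_T-\frac{2(m-1)}{T}\Big)\ge\beta\,(2\ln2-3\eta).$$

In a no instance, a set $S$ without decoys has $s\le\eta^2T$ and $a_L\le a_m\le2/(\eta T^2)$ in (5), so $W(S)\le2\beta\eta/T$. We sum this bound over the periods without decoys and apply Lemma 4.6 to the other periods. Passing from $W$ to $R$ adds at most $T\xi\le\eta$, so
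$$\mathrm{OPT}\le1+2\beta\eta+\eta.$$

As $\eta\to0$, the ratio of the second bound to the first tends to $\alpha/(2\ln2)$. A sufficiently small constant $\eta$ gives the theorem. ∎

We now turn to product framing [9]. There are $K$ pages, each holding at most $M$ items, and a customer views exactly the first $i$ pages with probability $w_i>0$. The goal is to maximize $\sum_iw_iR(S_i)$, where $S_i$ is the set of items on the first $i$ pages. Let
$$g_i=\sum_{l=1}^Kw_l\min\{l,i\},\qquad\Lambda(w)=\sum_{i=1}^K\frac{i\,w_i}{g_i}.$$
The positive half of the next theorem is the argument of [9], which we include to show that the hardness matches it.

**Theorem 4.8** *Fix $K\ge2$ and a positive rational distribution $w$ on $[K]$, and let the page size $M$ be part of the input. For monotone choice models whose capacitated problem is solvable in polynomial time, product framing has a $1/\Lambda(w)$-approximation algorithm, and every larger constant factor is NP-hard to achieve. Moreover, for every $\epsilon>0$ there is an NBUE distribution $w$ for which the factor $6/\pi^2+\epsilon$ is NP-hard to achieve.*

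**Proof:** For each $i$, fill the pages with an optimal assortment of capacity $iM$, in the order of Lemma 3.1. This earns at least $(g_i/i)\,\mathrm{OPT}_{iM}$. If ALG is the best of these $K$ values, then the optimum is at most $\sum_iw_i\,\mathrm{OPT}_{iM}\le\Lambda(w)\,\mathrm{ALG}$.

For hardness, use model (1) with unit revenues and page size $M=|X|$, but replace $a_{iM}$ by $1/(Tg_i)$, where still $T=KM$. Since $g_i\ge1$, the probabilities sum to at most 1, and the rest of the proof of Lemma 4.2 is unchanged. In a yes instance, the sets of Lemma 4.1 earn at least
$$\sum_{i=1}^Kw_i\frac{iM}{Tg_i}=\frac{\Lambda(w)}K.$$
In a no instance, the sets of size at most $\delta T$ contribute at most $\delta$ in total. As in Theorem 4.3, all other sets with positive revenue belong to one family $\mathcal F_i$ and to no other. They contribute at most
$$\sum_{l=1}^Kw_l\frac{\min\{l,i\}M}{Tg_i}=\frac1K.$$
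The ratio of the two bounds is $(1+\delta K)/\Lambda(w)$, and $\delta$ can be any positive constant.

For the last claim, let $w_i$ be proportional to $\gamma^{i-1}$ for a rational $\gamma\in(0,1)$. This truncated geometric distribution has an increasing failure rate, so it is NBUE. Scaling $w$ does not change $\Lambda(w)$, so we may compute with $w_i=(1-\gamma)\gamma^{i-1}$, for which $g_i\le(1-\gamma^i)/(1-\gamma)$. Expanding $1/(1-\gamma^i)$ as a geometric series and using $1-\gamma^s\le s(1-\gamma)$, we obtain
$$\liminf_{K\to\infty}\Lambda(w)\ge(1-\gamma)^2\sum_{i\ge1}\frac{i\gamma^{i-1}}{1-\gamma^i}=(1-\gamma)^2\sum_{s\ge1}\frac{\gamma^{s-1}}{(1-\gamma^s)^2}\ge\sum_{s\ge1}\frac{\gamma^{s-1}}{s^2}.$$
The last sum tends to $\pi^2/6$ as $\gamma\to1$. Hence $1/\Lambda(w)<6/\pi^2+\epsilon$ for suitable $\gamma$ and $K$. ∎

We close with a comment on the scope of these results. Theorem 4.3 shows that being able to solve the capacitated problem for all nonnegative revenues is not enough to beat $1/(2\ln2)$. Theorem 4.7 shows that utility maximization is not enough either. We do not know whether the two assumptions together allow a larger factor.
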